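# Bivalent Z-Matrix Problems with Linear Equalities on Minor-Free Graphs: Global Optimality Conditions for Low-Dimensional Vector Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bivalent quadratic problems with $m$ linear equality constraints whose quadratic part is a Z-matrix with a $K_t$-minor-free graph. Each bivalent variable is relaxed to a unit vector in $\mathbb{R}^r$, and we ask how large $r$ must be for Li's sufficient global optimality condition to become necessary. We first show that $r=O(t^3(m+1))$ suffices at regular global minimizers, regardless of the number of variables, and that the semidefinite relaxation, if feasible, has an optimal solution of this rank. We then show that, if the graph is also $\tau$-tough, $r=O((t^3+t/\tau)(m+1))$ suffices for every second-order critical point to satisfy the condition, and hence to be a global minimizer. In particular, the Burer–Monteiro formulation of weighted minimum bisection on 3-connected planar graphs has no non-global local minimizer once $r$ exceeds an absolute constant. Examples show that linear growth in $m$ is unavoidable and that neither graph assumption can be dropped.

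**Key words:** Bivalent constraints, Z-matrices, Global optimality conditions, Low-rank semidefinite programming, Graph minors.

**AMS subject classification:** 90C26, 90C46, 90C22, 05C83

## 1 Introduction

This paper concerns the minimization of a quadratic function over $\{-1,1\}^n$ subject to linear equations $Hx=d$. Building on [2,3], Li [1, Corollary 5.1] showed that a feasible point is a global minimizer whenever a certain Lagrangian matrix is positive semidefinite over $\ker H$. He also showed [1, Theorem 4.1] that this condition is necessary if there are no equations, the quadratic part is a Z-matrix and the linear part is nonpositive. Necessity is lost as soon as one equation is present (see Example 4.2). Indeed, a graph Laplacian together with $\sum_i x_i=0$ already gives the NP-hard minimum bisection problem [4].

The set $\{-1,1\}$ is the unit sphere of $\mathbb{R}^1$, and Li's condition remains sufficient when the variables are unit vectors in $\mathbb{R}^r$. The resulting problems are the Burer–Monteiro formulations [5] of the semidefinite relaxation. We are interested in the following question: *for a Z-matrix and $m$ linear equations, how large must $r$ be for the condition to become necessary at global minimizers, or even at local minimizers?*

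The general theory gives answers that grow with $n$. The semidefinite relaxation has a solution of rank $O(\sqrt n)$ [6]. Under a smoothness assumption, second-order critical points in such dimensions are globally optimal for generic objectives [7]. This order cannot be improved in general [8], and special objectives have non-global local minimizers up to $r=n/2$ [9]. The formulation for bisection, including its singular points, is studied in [10]. Sparsity gives rank bounds in terms of tree-width [11], but tree-width is of order $\sqrt n$ for planar grids. Without a sign assumption, the rank is unbounded on planar graphs even when $m=0$ [12].

On the other hand, some bounds for Z-matrices do not depend on $n$. With no equations and no linear term, $r=3$ excludes non-global local minimizers [13,14]. Also, a Z-matrix with one negative eigenvalue and a 3-connected planar graph has corank at most three [15,16], which yields a small rank bound for such graphs when $m=1$. This second argument does not apply to local minimizers, because it presupposes semidefiniteness over $\ker H$. The closest continuous analogue that we know is the stabilization of harmonic maps into spheres of large dimension [17], where the bound depends on the Riemannian manifold.

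We make three contributions for Z-matrices whose graph has no $K_t$ minor. None of them requires a generic objective or any bound on the entries. First, in dimension $O(t^3(m+1))$ the vector problem attains the semidefinite bound, and Li's condition characterizes its regular global minimizers. Second, if the graph is also $\tau$-tough, then in dimension $O((t^3+t/\tau)(m+1))$ every second-order critical point satisfies Li's condition. Third, we give examples showing that the order in $m$ is optimal and that the graph assumptions are needed. The absolute constants in our proofs are very large, and we have not optimized them.

Several ideas in the proofs come from elsewhere. We bring the vectors into a form of the radial isotropic position used by Forster [18]. We then cut the graph by adapting the separator argument of Alon, Seymour and Thomas [19]; see [20] for related separators. Disjointly supported test functions are used as in [21,22], and our perturbations are oblique versions of the vector fields used for harmonic maps into spheres [23]. The fact that rank-deficient second-order critical points are optimal is standard [5,24].

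Section 2 fixes the notation. Section 3 describes the structure of second-order critical points. Sections 4 and 5 treat global and local minimizers respectively, and Section 6 lists some remaining questions.

## 2 Preliminaries

A symmetric matrix $A$ is a *Z-matrix* iff $A_{ij}\le 0$ for $i\ne j$. Its graph $G(A)$ has vertices $1,\dots,n$ and an edge $ij$ whenever $i\neq j$ and $A_{ij}<0$. Throughout, $t\ge 4$ is an integer and $c_0,\dots,c_3$ are absolute positive integer constants.

For $0<\tau\le1$, a graph $G$ is *$\tau$-tough* iff it is connected and $G-S$ has at most $|S|/\tau$ components for every nonempty vertex set $S$. Connected graphs of maximum degree $\Delta\ge1$ are $1/\Delta$-tough. Every 3-connected planar graph is $1/2$-tough: if $G-S$ has $N\ge2$ components, each has three neighbours in $S$, and Euler's formula gives $3N\le 2(N+|S|)-4$. We will also use the theorem of Kostochka and Thomason [25,26] that a simple $K_t$-minor-free graph on $N$ vertices has $O(Nt\sqrt{\log t})$ edges.

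Let $A$ be symmetric, $a\in\mathbb{R}^n$, $H\in\mathbb{R}^{m\times n}$ and $d\in\mathbb{R}^m$. For $V\in\mathbb{R}^{n\times r}$ with rows $v_1^T,\dots,v_n^T$, consider

$$
(QP_r)\qquad \min\ f(V):=\operatorname{tr}(V^TAV)+2a^TVe_1\quad\text{s.t.}\quad HV=de_1^T,\quad \|v_i\|=1,\ i=1,\dots,n,
$$

where $e_1$ is the first unit vector of $\mathbb{R}^r$. Denote its optimal value by $p_r$.

The problem $(QP_1)$ is the bivalent problem of [1, Section 5]. The objective and the constraints depend linearly on the Gram matrix $X$ of $e_1,v_1,\dots,v_n$, the equations being $(-d,H)X=0$. Hence $(QP_r)$ is the semidefinite relaxation for every $r\ge n+1$. We assume that this relaxation is feasible and write $p_*:=p_{n+1}$.

A feasible $V$ is a *KKT point* iff there exist $\gamma\in\mathbb{R}^n$ and $\Lambda\in\mathbb{R}^{m\times r}$ such that

$$
MV+ae_1^T+H^T\Lambda=0,\qquad\text{where } M:=A-\operatorname{diag}\gamma. \tag{1}
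$$

It is a *second-order critical point* iff these multipliers can be chosen so that also

$$
\operatorname{tr}(Y^TMY)\ge0\quad\text{whenever } HY=0\text{ and the $i$th row of $Y$ is orthogonal to $v_i$ for all } i. \tag{2}
$$

A feasible $V$ is *regular* iff the constraint gradients are linearly independent, that is, $(\operatorname{diag}\gamma)V=H^T\Lambda$ implies $\gamma=0$ and $\Lambda=0$. Every regular local minimizer is a second-order critical point.

The condition that we study is

$$
\text{(C)}\qquad\text{there exist $\gamma,\Lambda$ satisfying (1) such that $M$ is positive semidefinite over $\ker H$.}
$$

For $r=1$, write $V=\overline x$, $\Lambda=z$ and $\overline X=\operatorname{diag}\overline x$. Then (1) says $\gamma=\overline XA\overline x+\overline Xa+\overline XH^Tz$, so (C) is exactly the condition of [1, Corollary 5.1]. Its sufficiency is proved as in [1].

**Lemma 2.1.** *If a feasible point $V$ satisfies (C), then $f(V)=p_*$. In particular, $V$ is a global minimizer of $(QP_r)$.*

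*Proof.* Let $V'$ be feasible in any dimension, and append zero columns so that the dimensions agree. Since $H(V'-V)=0$, equation (1) gives $f(V')-f(V)=\operatorname{tr}\big((V'-V)^TM(V'-V)\big)\ge0$. □

## 3 Structure of Second-Order Critical Points

In this section we show that, after projecting out $O(t^3(m+1))$ dimensions, adjacent vectors of a second-order critical point lie on a common ray. We begin with a separator lemma in which the whole neighbourhood of the separator is light.

In a graph with edge lengths, $B(X,s)$ denotes the set of vertices at distance at most $s$ from $X$. A subscript $R$ means that distances are measured in the subgraph induced by $R$.

**Lemma 3.1.** *Let $\Gamma$ be a $K_t$-minor-free graph with edge lengths in $[0,1]$ and nonnegative vertex masses $\omega$ of total $W$. Suppose that every ball of radius $5$ has mass at most $\beta>0$, and let $0<\eta<1$. Then there is a vertex set $X$ such that $\omega(B(X,1))\le\eta W$ and every component of $\Gamma-X$ has mass at most $W_0:=(224/\eta)^2t^3\beta$.*

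*Proof.* We first claim that, if $W\ge112^2t^3\beta$, there is a set $X$ such that

$$
\omega(B(X,1))\le 28\,t^{3/2}\sqrt{\beta W}\quad\text{and every component of $\Gamma-X$ has mass at most } 3W/4. \tag{3}
$$

Put $L=\lceil\sqrt{W/(t\beta)}\,\rceil$ and $b=14\sqrt{t\beta W}$. Then $W/L\le b$, $7tL\beta\le b$ and $2tb\le W/4$. Call a vertex set *heavy* if its mass exceeds $W/2$. If no component of $\Gamma$ is heavy, take $X=\emptyset$. Otherwise consider systems $(R;T_1,\dots,T_j)$, $j\ge0$, with these properties:

- The sets $R,T_1,\dots,T_j$ are disjoint, connected and pairwise adjacent, and $R$ is heavy.
- Every vertex outside $R$ with a neighbour in $R$ belongs to some $T_i$.
- The set $N_i$ of vertices of $R$ with a neighbour in $T_i$ satisfies $\omega(B_R(N_i,3))\le b$.

A heavy component gives a system with $j=0$. Choose a system with $R$ minimal. Since there is no $K_t$ minor, $j<t$.

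For each $i$, choose $s_i\in\{0,7,\dots,7(L-1)\}$ such that the layer

$$
\{x\in R: s_i-3<\operatorname{dist}_R(x,N_i)\le s_i+4\}
$$

has mass at most $W/L$. This is possible because the $L$ candidate layers are disjoint. Put $B_i=B_R(N_i,s_i)$.

No component $R'$ of $R\setminus B_i$ is heavy. Otherwise, replace $R$ by $R'$ and $T_i$ by $T_i\cup B_i$, and discard the sets $T_l$ not adjacent to $R'$. The new set $B_{R'}(N_i,3)$ lies in the chosen layer, and the other such sets can only shrink. This would be a system with smaller $R$.

Next we find $Y\subseteq R$ such that $\omega(B_R(Y,3))\le tb$ and no component of $R\setminus Y$ is heavy.

*Case 1: some $x\in R$ lies in every $B_i$* (this includes $j=0$). Let $Y$ consist of $x$ and shortest paths in $R$ from $x$ to each $N_i$. Each path has length at most $7(L-1)$, so $Y$ is covered by $7tL$ balls of radius $1$. Hence $\omega(B_R(Y,4))\le b$. A heavy component of $R\setminus Y$ would give a smaller system, by adding $T_{j+1}=Y$ and discarding as before.

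*Case 2: no such $x$ exists.* Let $Y=\bigcup_i\{x\in R:s_i<\operatorname{dist}_R(x,N_i)\le s_i+1\}$. Then $B_R(Y,3)$ lies in the union of the chosen layers. Each component of $R\setminus Y$ has a vertex outside some $B_i$. It then avoids this $B_i$, because every edge of $R$ leaving $B_i$ ends in $Y$. So it is not heavy.

Now let $F$ be the union of $Y$ and the complement of $R$. By following a shortest path up to its first vertex in $F$, we see that

$$
\{x\in R:\operatorname{dist}(x,F)\le3\}\subseteq B_R(Y\cup N_1\cup\dots\cup N_j,\,3).
$$

So the set on the left has mass at most $2tb$. It contains $B(X,1)$ for

$$
X=\{x:1<\operatorname{dist}(x,F)\le2\}.
$$

A component of $\Gamma-X$ either lies in $B(F,1)$, which has mass at most $W/2+2tb$, or is a connected subset of $R\setminus Y$. This proves (3).

Finally, apply (3) recursively to every component of mass greater than $W_0$, using its own distances. Let $X$ be the union of all the separators. A path stopped at its first vertex in $X$ lies in the component in which that vertex was selected. Hence $B(X,1)$ is the union of the neighbourhoods estimated in (3).

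Splitting a component of mass $W'$ costs at most $28t^{3/2}\sqrt{\beta/W'}$ per unit of mass. The masses of nested components decrease by a factor of at least $4/3$. The total cost per unit of mass is therefore at most

$$
28t^{3/2}\sqrt{\beta/W_0}\,\big(1-\sqrt{3/4}\big)^{-1}\le\eta. \qquad\square
$$

Next, suppose that a graph carries edge weights $c_{ij}>0$ and unit vectors $z_i$ at its vertices. For scalar or vector valued functions $x$ on the vertices, define

$$
\nu_i=\sum_{j\sim i}c_{ij}(1-z_i^Tz_j),\qquad 
\mathcal D(x)=\sum_{\text{edges }ij}c_{ij}\|x_i-x_j\|^2,\qquad 
\mathcal N(x)=\sum_i\nu_i\|x_i\|^2. \tag{4}
$$

Put $\nu=\sum_i\nu_i$ and $S=\sum_i\nu_iz_iz_i^T$, so that $\operatorname{tr}S=\nu$.

**Lemma 3.2.** *There is an absolute constant $c_0$ with the following property. Suppose that the graph is $K_t$-minor-free, $\nu>0$, and $S\preceq\sigma I$ with $\sigma=\nu/(c_0t^3k)$ for a positive integer $k$. Then there are $k$ real functions $\phi$ with pairwise disjoint supports, each satisfying $\mathcal N(\phi)=1$ and $\mathcal D(\phi)\le1/16$.*

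*Proof.* Let $\ell_{ij}=\|z_i-z_j\|\le2$ and $\pi_{ij}=c_{ij}\ell_{ij}^2$. Then $\sum_{j\sim i}\pi_{ij}=2\nu_i$. Form $\Gamma$ by replacing each edge $ij$ with a path of $20$ edges, each of length $\ell_{ij}/2$. Give each original vertex $i$ the mass $\nu_i$, and each of the $19$ new vertices on $ij$ the mass $\pi_{ij}$. The graph $\Gamma$ is $K_t$-minor-free and has total mass $20\nu$.

Consider a ball of radius $5$. Any two original vertices in it satisfy $\|z_i-z_j\|\le1$, that is, $z_i^Tz_j\ge1/2$. Since $S\preceq\sigma I$, their total mass is at most $4\sigma$. If the ball contains an original vertex, every new vertex in it lies on an edge incident with such a vertex. The ball then has mass at most $39\cdot4\sigma$. Otherwise it lies inside one edge and has mass at most $19\pi_{ij}\le38\nu_i\le38\sigma$.

Apply Lemma 3.1 with $\beta=156\sigma$ and $\eta=10^{-6}$. For each component $C$ of $\Gamma-X$, define $\phi_C$ on the original vertices by $\phi_C(i)=\min\{1,\operatorname{dist}(i,X)\}$ for $i\in C$, and $\phi_C(i)=0$ otherwise. For every edge $ij$,

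$$
\sum_C\big(\phi_C(i)-\phi_C(j)\big)^2\le100\,\ell_{ij}^2.
$$

Indeed, if the path replacing $ij$ avoids $X$, then $i$ and $j$ lie in one component. If it meets $X$, then $\operatorname{dist}(i,X)+\operatorname{dist}(j,X)\le10\ell_{ij}$.

The left side vanishes unless this path meets $B(X,1)$. The sum of $\pi_{ij}$ over such edges is at most $2\omega(B(X,1))\le40\eta\nu$. Consequently,

$$
\sum_C\mathcal D(\phi_C)\le4000\eta\nu,\qquad \sum_C\mathcal N(\phi_C)\ge(1-20\eta)\nu.
$$

The components with $\mathcal N(\phi_C)>16\,\mathcal D(\phi_C)$ thus contribute at least $\nu/2$ to the second sum. Each contributes at most $W_0$. With $c_0=312(224/\eta)^2$ we have $\nu/(2W_0)=k$, so there are at least $k$ of them. Normalizing these functions completes the proof. □

We can now prove the main result of this section. It does not require $V$ to be feasible.

**Theorem 3.1.** *Let $A$ be a Z-matrix such that $G(A)$ is $K_t$-minor-free, and let $V,\gamma,\Lambda$ satisfy (1) and (2). Then there is an orthogonal projector $P$ on $\mathbb{R}^r$ such that*

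$$
\dim\ker P\le c_1t^3(m+1),\qquad Pe_1=0,\qquad \Lambda P=0,\qquad VP=\sum_{l=1}^Ng_ly_l^T. \tag{5}
$$

*Here $C_1,\dots,C_N$ are the components of the subgraph induced by $\{i:Pv_i\ne0\}$, the vector $g_l\in\mathbb{R}^n$ is positive on $C_l$ and zero elsewhere, and $y_l$ is a unit vector.*

*Proof.* The subspace $\{\xi:e_1^T\xi=0,\ \Lambda\xi=0\}$ has dimension $q\ge r-m-1$. Identify it with $\mathbb{R}^q$. Let $u_i$ be the projection of $v_i$ onto it, and let $U$ have rows $u_i^T$. By (1), $MU=0$.

Put $k=2m+1$ and $D=2c_0t^3k$. It suffices to find a projector $P$ on $\mathbb{R}^q$ of corank at most $2D+100$ for which the last identity of (5) holds. If $q\le2D+100$, take $P=0$. So assume $q>2D+100$.

*Step 1: an energy function.* Write $w_{ij}=-A_{ij}>0$ on the edges. For $Q\succeq0$, let $\rho_i=(u_i^TQu_i)^{1/2}$ and

$$
\mathcal E(Q)=\sum_{\text{edges }ij}w_{ij}\big(\rho_i\rho_j-u_i^TQu_j\big).
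$$

By the Cauchy–Schwarz inequality, each term is nonnegative and superadditive in $Q$. Hence $0\preceq Q'\preceq Q$ implies $\mathcal E(Q')\le\mathcal E(Q)$.

If $\mathcal E(P)=0$ for a projector $P$, then adjacent nonzero vectors $Pu_i$ and $Pu_j$ are positive multiples of each other, which gives the required identity. By compactness, it is therefore enough to find, for each $\varepsilon>0$, a projector $P$ of corank at most $D$ with $\mathcal E(P)<\varepsilon$.

Let $Q\succ0$ and $R=Q^{1/2}$. On the subgraph induced by $\{i:u_i\ne0\}$, set $z_i=Ru_i/\rho_i$ and $c_{ij}=w_{ij}\rho_i\rho_j$, and use the notation (4). Taking the inner product of $M_{ii}u_i=\sum_{j\sim i}w_{ij}u_j$ with $Qu_i$ gives

$$
M_{ii}\rho_i^2=\sum_{j\sim i}c_{ij}-\nu_i. \tag{6}
$$

Thus $\rho_i(M\rho)_i=-\nu_i$ and $2\mathcal E(Q)=\nu=-\rho^TM\rho$. Differentiating the last expression, with $\nabla\rho_i=u_iu_i^T/(2\rho_i)$, we obtain

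$$
R\,\nabla\mathcal E(Q)\,R=\tfrac12S. \tag{7}
$$

Moreover, let $Y$ have rows $\rho_ix_i^T$ for $u_i\neq0$, and zero rows elsewhere. Then (6) gives

$$
\operatorname{tr}(Y^TMY)=\mathcal D(x)-\mathcal N(x). \tag{8}
$$

*Step 2: the choice of $Q$.* Let $Q$ maximize

$$
\log\det Q-D\log(\mathcal E(Q)+\varepsilon)\qquad\text{over } 0\prec Q\preceq I.
$$

A maximizer exists because the function tends to $-\infty$ as $\det Q\to0$. Its gradient $\Theta$ at $Q$ satisfies $\Theta\succeq0$ and $\Theta(I-Q)=0$. By (7), the matrix

$$
R\Theta R=I-\frac{D}{\nu+2\varepsilon}\,S
$$

is positive semidefinite and vanishes on the range of $I-Q$. Since $S\succeq0$ and $\operatorname{tr}S=\nu$, it follows that

$$
S\preceq\frac{\nu+2\varepsilon}{D}\,I,\qquad\operatorname{rank}(I-Q)\le D. \tag{9}
$$

Let $P$ be the projector onto $\ker(I-Q)$. Then $P\preceq Q$, so it remains to show that $\mathcal E(Q)<\varepsilon$.

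*Step 3: directions of negative curvature.* Suppose that $\mathcal E(Q)\ge\varepsilon$. Then (9) gives $S\preceq(2\nu/D)I$, and Lemma 3.2 provides functions $\phi^1,\dots,\phi^k$. Fix one of them, say $\phi$. For $\xi\in\mathbb{R}^q$, put

$$
h(\xi)_i=\phi_iRz_iz_i^T\xi,\qquad x(\xi)_i=\phi_i\xi-h(\xi)_i.
$$

If $\xi\in\ker(I-Q)$, then $R\xi=\xi$, and so

$$
u_i^Tx(\xi)_i=\phi_i\big(u_i^T\xi-\rho_iz_i^T\xi\big)=0. \tag{10}
$$

We show that $h(\xi)$ is small for most $\xi$. We have $\|R\|\le1$ and

$$
\begin{aligned}
\|\phi_iz_iz_i^T-\phi_jz_jz_j^T\|_F^2&=(\phi_i-\phi_j)^2+2\phi_i\phi_j\big(1-(z_i^Tz_j)^2\big)\\
&\le(\phi_i-\phi_j)^2+2(\phi_i^2+\phi_j^2)(1-z_i^Tz_j).
\end{aligned}
$$

Hence the positive semidefinite form $\xi\mapsto\mathcal D(h(\xi))+\mathcal N(h(\xi))$ has trace at most $\mathcal D(\phi)+3\mathcal N(\phi)\le49/16$. It is therefore bounded by $\|\xi\|^2/16$ on a subspace of $\ker(I-Q)$ of dimension at least $q-D-50>q/2$. On this subspace, the triangle inequalities for $\sqrt{\mathcal D}$ and $\sqrt{\mathcal N}$ give

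$$
\mathcal D(x(\xi))\le\tfrac14\|\xi\|^2,\qquad\mathcal N(x(\xi))\ge\tfrac9{16}\|\xi\|^2.
$$

Do this for each $\phi^l$, and let $x=\sum_lx^l(\xi_l)$, with each $\xi_l$ in the corresponding subspace. The supports are disjoint, and each edge meets at most two of them. Thus

$$
\mathcal D(x)-\mathcal N(x)\le\sum_l\big(2\cdot\tfrac14-\tfrac9{16}\big)\|\xi_l\|^2=-\tfrac1{16}\sum_l\|\xi_l\|^2.
$$

The tuples $(\xi_1,\dots,\xi_k)$ form a space of dimension greater than $kq/2>mq$. So some nonzero tuple gives a matrix $Y$ satisfying the $mq$ linear equations $HY=0$. By (8) and (10), this contradicts (2). □

## 4 Semidefinite Characterization of Global Minimizers

We now compress the part $VP$ into $m+1$ dimensions. This bounds the rank of the relaxation without any constraint qualification.

**Theorem 4.1.** *Let $A$ be a Z-matrix such that $G(A)$ is $K_t$-minor-free, and let $r_0=c_2t^3(m+1)$, where $c_2=c_1+1$. Then $p_r=p_*$ for every $r\ge r_0$. Equivalently, the semidefinite relaxation has an optimal solution of rank at most $r_0$.*

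*Proof.* For $\lambda>0$, let $V$ minimize

$$
f(V)+\lambda\|HV-de_1^T\|_F^2 \tag{11}
$$

over all $V\in\mathbb{R}^{n\times(n+1)}$ with unit rows. The minimum is at most $p_*$. The first and second-order conditions on this product of spheres give (1) and (2), with $\Lambda=\lambda(HV-de_1^T)$. Take $P$ as in (5). From $\Lambda P=0$ and $Pe_1=0$, we obtain

$$
\sum_{l=1}^N(Hg_l)y_l^T=HVP=0.
$$

We construct unit vectors $y_l'\in\mathbb{R}^{m+1}$ satisfying the same relation. Put $F_l=\sum_{j\le l}(Hg_j)y_j^T$, and define $F_l'$ in the same way from the $y_j'$. Suppose that the rows of $F_{l-1}$ and $F_{l-1}'$ have the same Gram matrix, which is trivial for $l=1$. Then a linear isometry maps the rows of the first to the rows of the second. Its domain has dimension at most $m$, so it extends to an isometry into $\mathbb{R}^{m+1}$ that is also defined at $y_l$. Let $y_l'$ be the image of $y_l$. The rows of $F_l$ and $F_l'$ then have the same Gram matrix. In the end, $F_N=0$ gives $F_N'=0$.

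Replace $VP$ by $\sum_lg_l(y_l')^T$ and keep $V(I-P)$. No edge joins two different sets $C_l$. Hence this preserves the row norms, the inner products along edges, the vector $Ve_1$ and the penalty term. We obtain a point in dimension $r_0$ at which (11) is at most $p_*$. As $\lambda\to\infty$, any limit of such points is feasible and has objective value at most $p_*$. □

As a consequence, the sufficient condition becomes a characterization.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, let $r\ge r_0$ and let $V$ be a regular feasible point of $(QP_r)$. Then $V$ is a global minimizer if and only if it satisfies (C).*

*Proof.* Sufficiency is Lemma 2.1. Conversely, let $V$ be a global minimizer. By Theorem 4.1, $(V,0)$ is a global minimizer of $(QP_{r+1})$. Regularity of $V$ forces $H$ to have full row rank, so $(V,0)$ is regular too. It therefore satisfies (1) and (2). Taking $Y=xe_{r+1}^T$ with $x\in\ker H$ gives $x^TMx\ge0$. □

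The next two examples show that the dimension must grow at least linearly in each of $m$ and $t$. In both, the bivalent problem is feasible.

**Example 4.1.** Let $m\ge2$, and let $\mathcal B$ consist of the $m(m-1)$ vectors $(e_i\pm e_j)/\sqrt2\in\mathbb{R}^m$, $i<j$. Then $\sum_{b\in\mathcal B}bb^T=(m-1)I$. With bivalent variables $x_i$, $x_b$, $y$ and $y'$, consider

$$
\min\ (y-y')^2\quad\text{s.t.}\quad\sum_{b\in\mathcal B}b_ix_b-(m-1)x_i=\delta_i(y-y'),\quad i=1,\dots,m.
$$

Choose the $\delta_i$ so that the point with $y'=-1$ and all other variables equal to $1$ is feasible.

The vectors $v_i=e_i$, $v_b=b$ and $v_y=v_{y'}$ show that $p_*=0$. At any feasible point of value zero, the constraints give

$$
\sum_b\Big\|v_b-\sum_ib_iv_i\Big\|^2=m(m-1)-2m(m-1)+m(m-1)=0.
$$

Since the $v_b$ are unit vectors, $v_1,\dots,v_m$ are orthonormal. Thus $p_r>p_*$ for $r<m$, and by Lemma 2.1 no feasible point satisfies (C).

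The values $p_r$ and $p_*$ are continuous in $A$. So the gap persists after adding small negative entries that make $G(A)$ a 3-connected planar graph.

**Example 4.2.** Let $q\ge4$ be even, and let $\theta>0$ satisfy $\theta^{-2}=2-2/(q-1)$. With bivalent variables $x_i$ and $x_{ij}$, consider

$$
\min\ \sum_{1\le i<j\le q}(x_{ij}-\theta x_i-\theta x_j)^2-\theta^2\Big(\sum_{i=1}^qx_i\Big)^2\quad\text{s.t.}\quad\sum_{i=1}^qx_i=0.
$$

Here $m=1$ and $A$ is a Z-matrix. Its graph is a subdivision of $K_q$, which has no $K_{q+1}$ minor. The value $p_*=0$ is attained, and it forces $v_i^Tv_j=-1/(q-1)$ for $i\ne j$. So $p_r>p_*$ for $r<q-1$. In particular, no bound in terms of $m$ alone holds for all graphs.

## 5 Classes in Which Local Optimality Is Global

For tough graphs, the number $N$ in (5) can itself be bounded. No compression is then needed, and the conclusion applies to every second-order critical point.

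**Theorem 5.1.** *Let $A$ be a Z-matrix such that $G(A)$ is $K_t$-minor-free and $\tau$-tough, and let*

$$
r\ge c_3\,(t^3+t/\tau)(m+1),
$$

*where $c_3\ge c_2+2$ is a sufficiently large absolute constant. For a feasible point $V$ of $(QP_r)$, the following statements are equivalent:*

(i) *$V$ is a second-order critical point;*

(ii) *$V$ satisfies (C).*

*In this case $V$ is a global minimizer and $f(V)=p_*$.*

*Proof.* Clearly (ii) implies (i), and the last statement is Lemma 2.1. Assume (i), and take $P$ as in (5). Its rank $s$ exceeds $m+1$.

By (1), $MVP=0$. No edge joins different sets $C_l$, so the rows of this identity indexed by $C_l$ show that $Mg_l$ vanishes on $C_l$. Thus the support of $Mg_l$ is exactly the set of neighbours of $C_l$ outside $C_l$. Every such vertex $j$ has $Pv_j=0$. In particular, $g_l^TMg_{l'}=0$ for all $l,l'$.

Let $F$ be the matrix with columns $Mg_1,\dots,Mg_N$, and let $k$ be its rank. We first show that $k\le m$. Renumber so that the first $k$ columns are independent. Choose vectors $b_1,\dots,b_k$, supported on $\{j:Pv_j=0\}$, with $b_l^TMg_{l'}=\delta_{ll'}$ for $l,l'\le k$. For $x_l=g_l-\varepsilon b_l$, the matrix

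$$
(x_l^TMx_{l'})_{l,l'\le k}=-2\varepsilon I+O(\varepsilon^2)
$$

is negative definite when $\varepsilon>0$ is small.

Consider the matrices $Y=\sum_{l\le k}x_l\xi_l^T$, where $\xi_l$ lies in the range of $P$ and is orthogonal to $y_l$. The $i$th row of $Y$ is orthogonal to $v_i$ for all $i$, and $\operatorname{tr}(Y^TMY)<0$ unless all $\xi_l$ vanish. These matrices form a space of dimension $k(s-1)$, on which $HY=0$ imposes at most $ms$ equations. By (2), $k(s-1)\le ms$. Since $s>m+1$, we obtain $k\le m$.

We next bound $N$. Let $J_1$ index a basis among the rows of $F$. Let $J_2$ index a basis among the remaining rows, and continue up to $J_{t-1}$. The union $J$ has at most $tm$ elements and is disjoint from all $C_l$. A row outside $J$ lies in the span of each of these $t-1$ sets of rows. Hence, if $C_l$ has an outside neighbour not in $J$, it has a neighbour in every $J_i$. So each $C_l$ is of one of two types.

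- *$C_l$ is a component of $G(A)-J$.* By toughness, there are at most $\max\{1,tm/\tau\}$ such sets.
- *$C_l$ has at least $t-1$ neighbours in $J$.* Process these sets one at a time, building a minor with vertex set $J$. The neighbours in $J$ of the current set cannot already form a clique, since this would give a $K_t$ minor. So contracting the set into a suitable neighbour creates a new edge. By the Kostochka–Thomason theorem, there are $O(|J|\,t\sqrt{\log t})=O(t^3m)$ such sets.

For $c_3$ large enough, it follows that $\operatorname{rank}V\le\dim\ker P+N<r$. Choose a unit vector $\xi$ with $V\xi=0$. For $x\in\ker H$, the matrix $Y=x\xi^T$ is admissible in (2), so $x^TMx\ge0$. This proves (ii). □

Theorem 5.1 covers every regular local minimizer. Regularity can fail at important points; for bisection, it fails at every bivalent feasible point. The next corollary removes this restriction for equations in general position.

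**Corollary 5.1.** *Under the assumptions of Theorem 5.1, suppose that $1\le m\le n$ and that any $m$ columns of $H$ are linearly independent. Then every local minimizer $V$ of $(QP_r)$ is a global minimizer, and $f(V)=p_*$.*

*Proof.* We may assume that $V$ is not regular. Then $(\operatorname{diag}\gamma)V=H^T\Lambda$ for some $\gamma$ and some $\Lambda\ne0$. At most $m-1$ rows of $H^T\Lambda$ vanish. For every other index $i$, the vector $v_i$ lies in the row space of $\Lambda$. Hence $e_1,v_1,\dots,v_n$ span a space of dimension at most $2m$.

By Theorem 4.1, $(QP_{r_0})$ has a feasible point $V^*$ of value $p_*$. Since $r\ge r_0+2m$, there is a linear isometry $\iota$ from $\mathbb{R}^{r_0}$ into the orthogonal complement of that span. Let $O_\theta$ be the rotation in the plane of $e_1$ and $\iota e_1$ that maps $\cos\theta\,e_1+\sin\theta\,\iota e_1$ to $e_1$. The vectors

$$
O_\theta(\cos\theta\,v_i+\sin\theta\,\iota v_i^*),\qquad i=1,\dots,n,
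$$

form a feasible point of value $\cos^2\theta\,f(V)+\sin^2\theta\,p_*$. This point tends to $V$ as $\theta\to0$, so local minimality gives $f(V)=p_*$. □

Taking $t=5$, $\tau=1/2$, $H=(1,\dots,1)$ and a weighted Laplacian for $A$, we obtain the following.

**Corollary 5.2.** *There is an absolute constant $r^*$ such that, for every 3-connected planar graph, all positive edge weights $w_{ij}$ and all $r\ge r^*$, every local minimizer of*

$$
\min\ \sum_{\text{edges }ij}w_{ij}\|v_i-v_j\|^2\quad\text{s.t.}\quad\sum_iv_i=0,\quad v_i\in\mathbb{R}^r,\ \|v_i\|=1,
$$

*solves the semidefinite relaxation of minimum bisection.*

Finally, toughness cannot be omitted from Theorem 5.1 or Corollary 5.1, even for forests and a single equation.

**Example 5.1.** Fix any $r\ge2$, and consider the relaxation $(QP_r)$ of the bivalent problem

$$
\min\ \big(r-\tfrac12\big)\sum_{i=1}^r(x_i-x_i')^2-(y+y')^2\quad\text{s.t.}\quad\sum_{i=1}^r(x_i-x_i')=y+y'.
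$$

Here $A$ is a Z-matrix and $G(A)$ is a matching. The point $v_i=v_i'=e_i$, $v_y=-v_{y'}$ is feasible and has value zero. It is regular, because its vectors are not all collinear.

At a nearby feasible point, put $\delta_i=v_i-v_i'$, $u=\sum_i\delta_i$ and $s_i=(v_i+v_i')/\|v_i+v_i'\|$. Then $\delta_i\perp s_i$ and $\sum_is_is_i^T\succeq\frac12I$. Therefore

$$
\|u\|^2=\sum_i\delta_i^T(I-s_is_i^T)u\le\Big(\sum_i\|\delta_i\|^2\Big)^{1/2}\big(r-\tfrac12\big)^{1/2}\|u\|.
$$

So the objective is nonnegative nearby, and the point is a local minimizer. However, choosing $\delta_i=2e_1/r$ for all $i$ and $v_y=v_{y'}=e_1$ gives the value $-2/r$.

## 6 Conclusion

For Z-matrices whose graphs exclude a fixed minor, the necessity of Li's condition at regular global minimizers is restored in a dimension proportional to $m+1$, whatever the number of variables. If toughness is also bounded away from zero, a dimension of the same order makes every second-order critical point globally optimal. In both results the order in $m$ is best possible.

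Several questions remain. The dependence on $t$ in Theorem 4.1 lies between linear and cubic, and we have not determined it. The least constant $r^*$ in Corollary 5.2 would be of computational interest. We also do not know how far the assumption on $H$ in Corollary 5.1 can be weakened.
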